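# THE SPECTRAL GAP OF BRODER'S CHAIN ON DENSE BIPARTITE GRAPHS

Claude

*Autonomous unpublished manuscript*

Broder's chain moves on the perfect and near-perfect matchings of a bipartite graph with $n+n$ vertices. Diaconis and Stroock proved that its spectral gap is at least $1/(6n^7)$ when all degrees are at least $n/2$. We find the true exponent. Among graphs with all degrees at least $d\ge n/2$, the smallest gap is $(2d-n+1)/n^3$, up to absolute constants. On the worst graphs, neither the Diaconis–Stroock path bounds nor Cheeger's inequality can give this order. The main step shows that, for $d\ge n/2$, the chain of successive returns to the perfect matchings has a gap bounded below by an absolute constant.

## 1. Introduction.

**A. *Basic notation.*** Let $G=(U,V,E)$ be a bipartite graph with $|U|=|V|=n\ge8$ and all degrees at least $n/2$. Vertices of $U$ are *rows* and vertices of $V$ are *columns*. Let $M_k$ be the set of matchings with $k$ edges, and put $X=M_n\cup M_{n-1}$. The two vertices missed by a member of $M_{n-1}$ are its *holes*.

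From $M\in X$, the chain $P$ of Broder (1986) picks a uniform edge $zy\in E$ and acts as follows.

- If $M$ is perfect and contains $zy$, the edge is deleted.
- If $z$ and $y$ are both holes, the edge is added.
- If $z$ is a hole and $z'y\in M$, then $z'y$ is replaced by $zy$. We say that $z$ *takes* $y$.

Otherwise the chain holds. It is symmetric and irreducible, so its stationary law $\pi$ is uniform.

Let $f$ be a real function and $A$ a set of matchings. Write $f_A$ for the mean of $f$ on $A$, and
$$\mathcal V(A)=\sum_{M\in A}(f(M)-f_A)^2,\qquad \mathcal D(A)=\sum(f(M)-f(M'))^2 .$$
The last sum is over unordered pairs in $A$ that differ by one move. The second largest eigenvalue $\beta_1$ satisfies
$$1-\beta_1=\frac1{|E|}\min_{f\text{ nonconstant}}\frac{\mathcal D(X)}{\mathcal V(X)}.\tag{1.1}$$
The signs $\lesssim$ and $\asymp$ denote bounds up to constant factors, and $\oplus$ denotes symmetric difference.

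**B. *The second eigenvalue.*** The closing application of Diaconis and Stroock (1991) is the bound $\beta_1\le1-1/(6n^7)$. Their simpler examples are checked against the true size of the gap, but this one is not. What is the right power of $n$, and which graphs are slowest?

**PROPOSITION 1.** *There are absolute constants $c,C>0$ with the following property. Let $d$ be an integer with $n/2\le d\le n$, and put $t=2d-n+1$.*

(a) *If all degrees of $G$ are at least $d$, then $\beta_1\le1-ct/n^3$.*

(b) *For some $G$ with all degrees at least $d$, $\beta_1\ge1-Ct/n^3$.*

Thus the worst relaxation time has order $n^3$ at $d=\lceil n/2\rceil$. It falls to order $n^2$ as $d-n/2$ grows to order $n$. Part (b) is proved in Section 2. Part (a) comes from an inequality that does not involve $t$.

**PROPOSITION 2.** *There is an absolute constant $C$ such that, if all degrees of $G$ are at least $n/2$, then every $f$ on $X$ satisfies*
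$$\mathcal V(M_n)\le \frac Cn\,\mathcal D(X).$$

REMARK. Let $R$ be the kernel on $M_n$ that deletes a random edge and then runs $P$ until it reaches $M_n$ again. If $f$ is harmonic off $M_n$, then $\mathcal D(X)=n\sum_{M_n}f\,(f-Rf)$. So Proposition 2 says that $R$ has gap at least $1/C$.

PROOF OF PROPOSITION 1(a). Let $M\in M_{n-1}$ have holes $u\in U$ and $v\in V$. If $uv\in E$, route $M$ to $M+uv$ with weight 1. Otherwise at least $2d-(n-1)=t$ edges $u'v'\in M$ have $uv',u'v\in E$. For $t$ of them, give weight $1/t$ to the route in which $u$ takes $v'$ and then $u'v$ is added.

A perfect matching ends at most $n$ routes of the first kind and $n^2$ of the second. In particular,
$$|M_{n-1}|\le2n^2|M_n|.\tag{1.2}$$
A move carries total weight $O(1+n/t)$. Comparing $f(M)$ with $f_{M_n}$ along these routes gives
$$\mathcal V(X)\lesssim(n+n^2/t)\,\mathcal V(M_n)+(1+n/t)\,\mathcal D(X)\lesssim(n/t)\,\mathcal D(X),$$
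by Proposition 2 and $t\le n+1$. Now use (1.1). □

**C. *Variation distance.*** At most $2n$ moves leave any state, and $|E|\ge n^2/2$. So $P$ holds with probability at least $1/2$ and has no negative eigenvalues. Proposition 3 of Diaconis and Stroock then gives $4\|P^k(M,\cdot)-\pi\|_{\rm Var}^2\le|X|\beta_1^{2k}$. Since $|X|\le(n+1)!$, we obtain the following.

**COROLLARY 1.** *If all degrees are at least $d\ge n/2$, the chain is within $\epsilon$ of $\pi$, from any start, after $O\big(n^3(n\log n+\log\epsilon^{-1})/t\big)$ steps.*

We do not claim that this corollary is sharp.

**D. *Related bounds.*** Jerrum and Sinclair (1989) obtained a gap of order at least $n^{-12}$ through conductance. The exponent 7 appears in Diaconis and Stroock (1991) and in Sinclair (1992). We know of no earlier determination of the true order. Kang and Legrand-Duchesne (2026) prove polynomial mixing for a switch chain when $d>n/2$. They quote a mixing time of $O(n^5\log n)$ for Broder's chain, and Corollary 1 improves on that figure too.

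Since Jerrum, Sinclair and Vigoda (2004), most work has concerned chains with weights on the holes, which handle arbitrary bipartite graphs. Chen, Guo, Vigoda and Yang (2026) prove relaxation time $O(n^3\log n)$ for such a chain, given nearly ideal weights. Their chain proposes a move in a constant fraction of its steps, whereas $P$ moves in a fraction of order $1/n$. Counted in moves, Proposition 1 gives $n^2/t$. Our subject is the original unweighted chain, and no faster algorithm for the permanent is claimed.

Section 3 proves Proposition 2 for graphs that expand robustly. Every other dense graph consists of two nearly complete blocks, and Section 4 treats these. The methods are credited at the end of each section.

## 2. Examples.

EXAMPLE 2.1 (Any dense graph). Take a perfect matching containing $uv$, and let $v'$ be another neighbor of $u$. Delete $uv$ and let $u$ take $v'$. This shows that $uv$ and $uv'$ each lie in some state. For one of these edges, the set $A$ of states containing it has $0<\pi(A)\le1/2$.

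At most two moves lead out of $A$ from any state. With $f=1_A$, (1.1) gives
$$1-\beta_1\le4/|E|\le8/n^2.$$
This proves Proposition 1(b) for $d>2n/3$.

EXAMPLE 2.2 (One edge in an empty corner). Suppose $d\le2n/3$. Choose a set $S$ of $n-d$ rows and a set $T$ of $n-d$ columns. Let $G$ contain every pair outside $S\times T$ and exactly one edge $e$ inside it. All degrees are at least $d$. Let $A$ be the set of states containing $e$.

Consider a square 0–1 matrix whose zeros form one rectangle. Suppose it has $i$ full rows, $j$ full columns and $k$ other rows. Matching those $k$ rows first shows that its permanent is $i!\,j!/(j-k)!$. Put $b=n-d-1$ and $p=d!^2/t!$. The states of $A$ are then counted as follows.

| holes | number of states | moves out of $A$ per state |
|---|---|---|
| none | $p$ | 1 |
| both in $S\cup T$ | $b^2p/(t+1)$ | 0 |
| exactly one in $S\cup T$ | $2bp$ | 1 |
| neither in $S\cup T$ | $tp$ | 2 |

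For $f=1_A$ this gives $\mathcal D(X)=(2d+1)p$. The states without $e$ that have both holes in $S\cup T$ number $(b+1)^2p$. Since $b\ge n/5$, both $|A|$ and $|A^c|$ are $\gtrsim n^2p/t$. Therefore
$$1-\beta_1\le\frac{(2d+1)p}{|E|}\left(\frac1{|A|}+\frac1{|A^c|}\right)\lesssim\frac t{n^3}.\tag{2.1}$$
This completes the proof of Proposition 1(b).

REMARK. This example also limits the geometric bounds of Diaconis and Stroock. Its Cheeger constant is $h\lesssim t/n^3$, so the inequality $1-\beta_1\ge h^2/2$ can give at best $t^2/n^6$.

Their path constants $\kappa$ and $K$ coincide for this chain. For large $n$, a ball of radius $n/4$ in $X$ has at most $(2n+1)^{n/4}\le d!/2\le|A^c|/2$ states. So half the pairs in $A\times A^c$ need paths longer than $n/4$. Summing the definition of $K$ over the moves out of $A$ and using (2.1) gives $K\gtrsim n^4/t$, for every choice of paths.

## 3. Robust graphs.

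**A. *Scaling.*** Let $0<a<1/2$. A bipartite graph $\Gamma$ with $m$ rows and $m$ columns is *$a$-robust* if
$$e(S,T)\ge a|S||T|\quad\text{whenever }|S|+|T|\ge(1-a)m.$$
Here $e(S,T)$ counts the edges between a set $S$ of rows and a set $T$ of columns. All degrees are then at least $am$. For $S\ne\varnothing$, applying the definition to the remaining columns shows:

(3.1) *The set of columns with at least $a|S|$ neighbors in $S$ either contains all columns or has size greater than $|S|+am$.*

The same holds with rows and columns exchanged. By Hall's theorem, $\Gamma$ has perfect matchings. Write $\operatorname{Per}\Gamma$ for their number.

Throughout this section $\Gamma$ is $a$-robust, $m$ is large in terms of $a$, and constants depend only on $a$. Deleting $r\le20$ rows and $r$ columns leaves an $a/2$-robust graph.

**LEMMA 1.** *There are positive vertex weights $\xi$ such that the matrix $B$, equal to $\xi(u)\xi(v)$ on edges and to $0$ elsewhere, is doubly stochastic. Moreover:*

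(a) *$\xi(u)\xi(v)\asymp1/m$ for every row $u$ and column $v$.*

(b) *There is $\theta<1$ such that any product of $j\ge1$ matrices, each obtained from $B$ or $B^{\mathsf T}$ by permuting rows and columns, has entries $(1+O(\theta^j))/m$.*

PROOF. The adjacency matrix is fully indecomposable: no nonempty zero rectangle has $|S|+|T|=m$. Such a matrix has a doubly stochastic scaling [Sinkhorn and Knopp (1967)].

List the values $\log\xi(u)$ as $\alpha_1\ge\dots\ge\alpha_m$ and the values $\log(m\xi(v))$ as $\alpha'_1\ge\dots\ge\alpha'_m$. Put $r=\lfloor am\rfloor$. If $i+j\ge m-r$, the first $i$ rows and $j$ columns span at least $aij$ edges, of total weight at most $\min(i,j)$. Hence $\alpha_i+\alpha'_j\le C:=\log(4/a)$. It follows that
$$0\le\sum_i(\alpha_i+\alpha'_{m+1-i})\le\sum_i(\alpha_{\max(1,i-r)}+\alpha'_{m+1-i})\le Cm.$$
The first inequality says that the probability distribution $B/m$ has entropy at most $2\log m$.

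Subtracting the two sums gives $r\alpha_1-\sum_{i>m-r}\alpha_i\le Cm$. So $\alpha_1$ exceeds the mean of the $\alpha_i$ by $O(1)$, and likewise for $\alpha_1'$. The two means sum to at most $C$, so $\alpha_1+\alpha_1'\le O(1)$. Since all row and column sums equal 1, we also have $\alpha_m+\alpha'_1\ge0$ and $\alpha_1+\alpha'_m\ge0$. This proves (a).

For (b), apply the factors in turn to a point mass. After one factor the vector is $\gtrsim1/m$ on at least $am$ coordinates. By (3.1), each further factor increases the number of such coordinates by $am$, or to $m$, at the cost of a constant. So all products of a certain bounded length have entries $\gtrsim1/m$. Doeblin's argument gives geometric convergence to the uniform vector in $\ell^1$. The last factor has entries $O(1/m)$ and turns this into the entrywise bound. □

**LEMMA 2.** *Number the rows, and also the columns, from $1$ to $m$ in any way. Keep those whose numbers lie in a uniform $k$-subset containing $1$. There is $a'>0$, depending only on $a$, such that the resulting graph is $a'$-robust except with probability $\delta_k=Ck^2e^{-ck}$.*

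PROOF. By Lemma 1 there is a bounded odd $L$ such that each row is joined to each column by $\gtrsim m^{L-1}$ walks of length $L$. Let $B'$ be $m/k$ times the sampled submatrix of $B$. Its entries are at most $C_1/k$, and are $\gtrsim1/k$ on edges.

Fix a small $\eta>0$. Outside an event of probability $\delta_k$:

- all row and column sums of $B'$ lie in $[1-\eta,1+\eta]$;
- each sampled row is joined to each sampled column by $\gtrsim k^{L-1}$ walks of length $L$ in the sample.

To see this, condition on the one or two sampled indices concerned. The expectations are $1+O(1/k)$ and $\gtrsim k^{L-1}$ for large $k$. Changing one other index changes the quantities by $O(1/k)$ and $O(k^{L-2})$. Apply Azuma's inequality for sampling without replacement, and a union bound.

Now let $|S|+|T|\ge(1-a')k$ in the sample, where $a'\le b:=1/(8C_1)$. If $|S|\le bk$, then $|T^c|\le2bk$. Each row then has $B'$-weight at least $1/2$ on $T$, and so has $\gtrsim k$ neighbors there. The case $|T|\le bk$ is symmetric.

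Otherwise $\gtrsim k^{L+1}$ walks lead from $S$ to $T$. Each uses an edge in $S\times T$ or in $S^c\times T^c$, and an edge lies on $O(k^{L-1})$ walks. Thus
$$B'(S\times T)+B'(S^c\times T^c)\gtrsim k .$$
The row and column sums give
$$B'(S\times T)-B'(S^c\times T^c)\ge|S|-|T^c|-2\eta k\ge-(a'+2\eta)k.$$
For small $a'$ and $\eta$, adding these shows that $e(S,T)\gtrsim k^2$. □

**B. *The position of the hole.*** Fix a column $v_0$. Let $\Omega(\Gamma)$ be the set of near-perfect matchings that miss $v_0$, and write $u(M)$ for the row hole.

Let $S$ and $T\not\ni v_0$ be sets of rows and columns with $|S|=|T|<20$. On $\Omega(\Gamma-S-T)$ define a chain $\tilde P$ as follows. The hole $u$ picks a column $v$ with probability $B(u,v)$ and takes it, unless $v\in T\cup\{v_0\}$, in which case the chain holds. This chain is reversible for the law $\rho(M)\propto1/\xi(u(M))$, which is comparable to the uniform law. For a function $g$ on the rows, put $\|g\|_1=m^{-1}\sum|g|$.

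**LEMMA 3.** *Suppose that $\sum g=0$ and that $g$ vanishes on $S$. There is a function $\Phi$ on $\Omega(\Gamma-S-T)$ such that, with $u=u(M)$,*
$$|\Phi(M)|\lesssim|g(u)|+\|g\|_1,\qquad|\Phi(M)-\tilde P\Phi(M)-g(u)|\lesssim\frac{|g(u)|+\|g\|_1}m.$$

PROOF. For a bijection $\tau$ from columns to rows, define a matrix on the rows by $B_\tau(w,\tau(v))=B(w,v)$. Put
$$\Phi(\tau)=\sum_{j\ge0}(B_\tau^jg)(\tau(v_0)).$$
By Lemma 1(b), $|B_\tau^jg|\lesssim\theta^j\|g\|_1$ for $j\ge1$. Regard $M$ as a bijection by sending $v_0$ to the hole and using a fixed bijection from $T$ to $S$. The first bound follows.

Let $\tau^v$ be $\tau$ with the values $u=\tau(v_0)$ and $u'=\tau(v)$ exchanged. Then
$$\sum_vB(u,v)\Phi(\tau^v)-\Phi(\tau)+g(u)=\sum_vB(u,v)\sum_j\big[(B_{\tau^v}^j-B_\tau^j)g\big](u').$$
The matrix $B_{\tau^v}$ is $B_\tau$ with columns $u$ and $u'$ exchanged. By telescoping, the inner sum equals
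$$-\sum_{i,l\ge0}\big[(B_{\tau^v}^iB_\tau)(u',u)-(B_{\tau^v}^iB_\tau)(u',u')\big]\,\big[(B_\tau^lg)(u)-(B_\tau^lg)(u')\big].$$
The first bracket is $O(\theta^i/m)$ by Lemma 1(b). So the inner sum is $O((|g(u)|+|g(u')|+\|g\|_1)/m)$. Averaging over $v$ replaces $|g(u')|$ by $O(\|g\|_1)$.

Finally, $\tilde P\Phi$ differs from $\sum_vB(u,v)\Phi(\tau^v)$ only through the terms $v\in T$. These have total weight $O(1/m)$ and have $g(u')=0$, so they fit within the stated error. □

**LEMMA 4.** *If $S$ is a set of rows, $T$ is a set of columns and $|S|=|T|\le20$, then*
$$\operatorname{Per}(\Gamma-S-T)=(1+O(1/m))\operatorname{Per}\Gamma\prod_{z\in S\cup T}\xi(z).$$

PROOF. In Lemma 3 take $g=m(1_w-1_{w'})$ with $w,w'\notin S$, and integrate against $\rho$. Writing $\rho_w$ for the probability that the hole is $w$, we get
$$|\rho_w-\rho_{w'}|\lesssim(\rho_w+\rho_{w'}+1/m)/m.$$
Choosing $w'$ to minimize $\rho_{w'}$ shows first that $\rho_w=O(1/m)$, and then that $\rho_w=(1+O(1/m))/m$. So $\operatorname{Per}(\Gamma-S-T-w-v_0)/\xi(w)$ is independent of $w$ up to a factor $1+O(1/m)$.

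Sum over the neighbors $w\notin S$ of $v_0$. The permanents sum to $\operatorname{Per}(\Gamma-S-T)$, and the weights $\xi(w)$ sum to $(1+O(1/m))/\xi(v_0)$. Hence deleting $v_0$ and any row $w$ multiplies the permanent by $(1+O(1/m))\xi(w)\xi(v_0)$. Induct on $|S|$. □

For a set $A$ of near-perfect matchings, a *cell* is the subset with a given pair of holes. Let $\hat f$ be the average of $f$ on each cell, and put
$$\mathcal H(A)=\sum_{M\in A}(\hat f(M)-f_A)^2.$$
By Lemma 4, the cells of $\Omega=\Omega(\Gamma)$ have comparable sizes. For an edge $wv$ with $v\ne v_0$, let $A_{wv}$ be the set of members of $\Omega$ containing it.

**LEMMA 5.** *Every $f$ on $\Omega$ satisfies*
$$\mathcal H(\Omega)\lesssim\mathcal D(\Omega)/m+\mathcal V(\Omega)/m^2,\tag{3.2}$$
$$\sum_{wv}|A_{wv}|\,(f_{A_{wv}}-f_\Omega)^2\lesssim\mathcal D(\Omega)+\mathcal V(\Omega)/m.\tag{3.3}$$

PROOF. View $\hat f$ as a function on the rows, with unweighted mean $\mu$, and put $g=\hat f-\mu$. Norms and inner products are taken in $L^2(\rho)$. Lemma 3 with $S=T=\varnothing$ gives $\|\Phi\|\lesssim\|g\|$ and
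$$\|g\|^2=\langle f-\mu,g\rangle=\langle f,\Phi-\tilde P\Phi\rangle+O(\|f-\mu\|\,\|g\|/m).$$
The Dirichlet form of $f$ under $\tilde P$ is $O(\mathcal D(\Omega)/(m|\Omega|))$, and that of $\Phi$ is at most $2\|\Phi\|^2$. Also $\|f-\mu\|^2\lesssim\mathcal V(\Omega)/|\Omega|+\|g\|^2$. Cauchy–Schwarz therefore bounds $|\Omega|\,\|g\|^2$ by the right side of (3.2). Since $\mathcal H(\Omega)\lesssim|\Omega|\,\|g\|^2$, this proves (3.2).

Next, $A=A_{wv}$ is a copy of $\Omega(\Gamma-w-v)$. Let $A'\subset A$ be the union of the cells whose row hole is adjacent to $v$. Then $|A'|\gtrsim|A|$. Letting the hole take $v$ is a bijection $M\mapsto M^v$ from $A'$ onto the cell $C_w$ of $\Omega$ with hole $w$. Passing from $f_A$ to $f_\Omega$ through $f_{A'}$ and $f_{C_w}$ gives
$$|A|(f_A-f_\Omega)^2\lesssim\mathcal H(A)+\sum_{M\in A'}(f(M)-f(M^v))^2+|C_w|(f_{C_w}-f_\Omega)^2.$$

Sum over $wv$. For each $v$ the sets $A_{wv}$ partition $\Omega$. So by (3.2) for $\Gamma-w-v$, the first terms total $O(\mathcal D(\Omega)+\mathcal V(\Omega)/m)$. The second terms total at most $2\mathcal D(\Omega)$, and the third at most $m\mathcal H(\Omega)$. □

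**C. *A Poincaré inequality.***

**PROPOSITION 3.** *Let $\Gamma$ be $a$-robust with $m$ large. With constants depending only on $a$,*
$$\mathcal V(\Omega)\lesssim\mathcal D(\Omega),\qquad\mathcal H(\Omega)\lesssim\frac{\mathcal D(\Omega)}m,\qquad\mathcal V(M_m)\lesssim\frac{\mathcal D(M_m\cup M_{m-1})}m.$$

PROOF. First, $\Omega$ is connected for a robust graph of any size. Two members differ by a path, along which the hole can move, and by cycles. The set $S$ of rows reachable from the hole by alternating paths has at most $|S|$ neighbors. By (3.1) it contains every row. To switch a cycle, move the hole to it along a shortest alternating path, go once around, and retrace the path.

Now let $M$ be uniform on $\Omega$. Reveal the partners of the columns other than $v_0$ in an independent random order. Let $\mathcal G_k$ be the information available when $k$ columns remain, counting $v_0$, and let $\Gamma_k$ be the remaining graph. Given $\mathcal G_k$, the rest of $M$ is uniform on $\Omega_k=\Omega(\Gamma_k)$.

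Put $e_k=\mathcal D(\Omega_k)/|\Omega_k|$. A move from $M$ stays in $\Omega_k$ exactly when the column taken is unrevealed. Hence
$$\mathbf Ee_k=\frac{k-1}{m-1}\,e_m.$$

By Lemma 2, $\Gamma_k$ fails to be $a'$-robust with probability at most $\delta_k$, *conditionally on every value of $M$*. Consequently
$$\mathbf E\big[1_{\rm fail}\operatorname{Var}(f\mid\mathcal G_k)\big]\le\mathbf E\big[1_{\rm fail}(f-f_\Omega)^2\big]\le\delta_k\operatorname{Var}f.$$

If $\Gamma_k$ is $a'$-robust and $k$ is large, dividing (3.3) by $(k-1)|\Omega_k|$ gives
$$\operatorname{Var}\big(\mathbf E[f\mid\mathcal G_{k-1}]\,\big|\,\mathcal G_k\big)\lesssim e_k/k+\operatorname{Var}(f\mid\mathcal G_k)/k^2 .$$
Stop at a constant level $k_0$. If $\Gamma_{k_0}$ is $a'$-robust, connectedness gives $\operatorname{Var}(f\mid\mathcal G_{k_0})\le C(k_0)e_{k_0}$. Adding the martingale increments,
$$\operatorname{Var}f\le C(k_0)e_m+C\sum_{k\le m}\frac{k-1}{k(m-1)}\,e_m+\operatorname{Var}f\sum_{k\ge k_0}\Big(\delta_k+\frac C{k^2}\Big).$$
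Choose $k_0$ so that the last sum is at most $1/2$. This proves the first inequality, and (3.2) gives the second.

For the third, let $M^-$ be the perfect matching $M$ with its edge at $v_0$ deleted. Then
$$\mathcal V(M_m)\le2\sum_{M\in M_m}(f(M)-f(M^-))^2+2\mathcal V(\Omega).$$
Apply the first inequality and average over $v_0$. Different choices of $v_0$ involve disjoint sets of moves. □

HISTORICAL REMARK. For the complete graph, the walk on $\Omega$ is the star transposition shuffle, whose spectrum is due to Flatto, Odlyzko and Wales (1985). The martingale method is that of Lu and Yau (1993). Chen, Feng, Ju, Miao, Yin and Zhang (2025) bound such increments by transport for the chain on all matchings. Our definition of robustness is a variant of the robust expansion of Kühn, Osthus and Treglown (2010). Walks driven by doubly stochastic weights on dense graphs appear in Cuckler and Kahn (2009). Lemma 4 is close in spirit to the permanent asymptotics of McCullagh (2014).

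## 4. Graphs with two blocks.

**A. *Structure.*** Given partitions $U=U_1\cup U_2$ and $V=V_1\cup V_2$, *block $i$* is the subgraph on $U_i\cup V_i$. The other edges are *cross edges*. They form a graph $H^+$ on $U_1\cup V_2$ and a graph $H^-$ on $U_2\cup V_1$. Put $s=|U_1|-|V_1|$.

**LEMMA 6.** *For each small $\delta>0$ there is $a>0$ such that, for large $n$, every $G$ of minimum degree at least $n/2$ is either $a$-robust or has partitions with these properties.*

(i) *The four parts have sizes within $\delta n$ of $n/2$.*

(ii) *At most $\delta n^2$ edges are missing from the blocks, and one of $H^\pm$ has at most $\delta n^2$ edges.*

(iii) *Every vertex has at least $n/100$ neighbors in its block.*

(iv) *If $s\ne0$ has sign $\sigma$, then $H^\sigma$ has maximum degree at most $n/50$ and has at least $|s|n/5$ edges.*

PROOF. Let $S,T$ violate robustness. Some row in $S$ has fewer than $an$ neighbors in $T$, so $|T|\le(1/2+a)n$. The same holds for $S$, and so both have size $n/2+O(an)$.

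Start with $U_2=S$ and $V_1=T$. By the degree condition, each block misses $O(an^2)$ edges. So $O(an)$ vertices have fewer than $n/4$ neighbors in their own block. Move each of them to the other block.

Then, while $s\ne0$ and some vertex has degree greater than $n/50$ in $H^\sigma$, move that vertex. Each such move lowers $|s|$ by one, so there are $O(an)$ of them. For small $a$ this gives (i)–(iii) and the degree bound in (iv).

Suppose $s>0$; the other case is symmetric. In $H^+$, each row has degree at least $n/2-|V_1|$ and each column has degree at least $n/2-|U_2|$. These numbers sum to $s$. One of them is at least $s/2$, which gives the edge count. □

Fix such partitions, with $\delta=\varepsilon^2/100$ for a constant $\varepsilon\le10^{-3}$ chosen below. Assume that $n$ is large.

**B. *Cross matchings.*** A *cross matching* is a matching $F$ of cross edges. Its *charge* is
$$q(F)=|F\cap H^+|-|F\cap H^-|-s.$$
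The cross part of a perfect matching has charge 0. A state whose cross part has charge $1$ has its holes in $U_2$ and $V_1$. For charge $-1$ they lie in $U_1$ and $V_2$.

Call $F$ *admissible* if $|F|\le3\varepsilon n$ and $|q(F)|\le1$. For $q(F)=\pm1$, let $W(F)$ be the number of states with cross part $F$. For $q(F)=0$, let $W(F)$ be $n$ times the number of perfect matchings with cross part $F$.

Delete at most $3\varepsilon n$ vertices from each side of a block. Then add a bounded number of new vertices, each joined to the whole opposite side. If the result has $m$ rows and $m$ columns, it is $10^{-3}$-robust. Indeed, (iii) handles the case $\min(|S|,|T|)\le10^{-3}m$, and otherwise $|S||T|\ge2\delta n^2$ and (ii) applies. So Section 3 applies to these graphs, with constants independent of $\varepsilon$.

For $q(F)=\pm1$, $W(F)$ is a product of two such permanents, of total order $n-|F|+1$. For $q(F)=0$ it is $n$ times such a product, of total order $n-|F|$. To compare admissible matchings whose vertex sets agree outside a set of eight vertices, embed their residual blocks in common balanced graphs and apply Lemma 4. This gives
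$$W(F)\,n^{|F|}\asymp W(F')\,n^{|F'|}.\tag{4.1}$$

Suppose further that four such matchings $F_{ij}$ have charge 0, and that $F_{00},F_{11}$ together cover each vertex as often as $F_{01},F_{10}$ do. Then the factors $\xi$ cancel, and
$$\left|\log\frac{W(F_{00})W(F_{11})}{W(F_{01})W(F_{10})}\right|\le\frac{C_0}n\tag{4.2}$$
with $C_0$ absolute. Choose $\varepsilon\le1/(2C_0)$.

Put $N=n|M_n|$. Let $\mathcal F_q$ be the set of cross matchings of charge $q$ with at most $2\varepsilon n$ edges, and let $Z_q=\sum_{\mathcal F_q}W$. Then $Z_0\le N$, and $Z_{\pm1}\le2nN$ by (1.2).

For cross matchings $I,J$, to *flip* a component $\gamma$ of $I\oplus J$ is to pass to $(I\oplus\gamma,J\oplus\gamma)$. A flip raises $q(I)$ by one, lowers it by one, or is neutral. If all four matchings are admissible, (4.1) shows that it changes $W(I)W(J)$ by a bounded factor.

A pair in $\mathcal F_1\times\mathcal F_{-1}$ has $p$ raising and $p+2$ lowering components, for some $p$. Flip a random lowering component. The result is an admissible pair of charges $(0,0)$, and each such pair receives total probability at most $(p+1)/(p+2)$. Hence $Z_1Z_{-1}\lesssim N^2$. Exchanging the names of the blocks reverses all charges and preserves Lemma 6. So we may assume that
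$$Z_0+Z_{-1}+Z_1/n\lesssim N.\tag{4.3}$$

**C. *Averaging over the blocks.*** For admissible $F$, let $X_F$ be the set of states with cross part $F$. Let $\Omega_F=X_F$ if $q(F)=\pm1$. If $q(F)=0$, let $\Omega_F$ consist of the near-perfect members of $X_F$ with both holes in block 1.

In each case the holes lie in two prescribed parts, the *hole parts* of $F$. By Lemma 4, each choice of a row and a column from these parts, both missed by $F$, gives a cell of size $\asymp W(F)/n^2$. Define
$$g(F)=f_{\Omega_F}.$$

A *step* is a pair $(F,F')$ of admissible matchings of one of two kinds:

- an *addition*, $F'=F+zy$;
- a *slide*, $F'=F-z'y+zy$, where $z$ lies in a hole part of $F$.

Put
$$\mathcal D^*=\sum_{\text{steps}}\frac{W(F)}n\,(g(F)-g(F'))^2.$$

**LEMMA 7.** (a) *For admissible $F$ of charge $0$,*
$$\sum_{M\in M_n\cap X_F}(f(M)-g(F))^2\lesssim\mathcal D(X_F)/n.$$

(b) $\mathcal D^*\lesssim\mathcal D(X)$.

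PROOF. We first show that
$$\mathcal H(\Omega_F)\lesssim\mathcal D(\Omega_F)/n.\tag{4.4}$$
The part of $\Omega_F$ with a given column hole is a product $\Omega(\Gamma)\times\Lambda$. Here $\Gamma$ is the residual block containing the row hole, with a new column $v_0$ added if $q(F)\ne0$, and $\Lambda$ is a set of matchings of the other block. By convexity and Proposition 3,
$$\mathcal H(\Omega(\Gamma)\times\Lambda)\le\sum_{\lambda\in\Lambda}\mathcal H(\Omega(\Gamma)\times\{\lambda\})\lesssim\mathcal D(\Omega(\Gamma)\times\Lambda)/n.$$
The same holds for a given row hole. The cells form a rectangular array and have comparable sizes. So the tensorization inequality for variance gives (4.4).

For (a), put $A=M_n\cap X_F$. This is a product over the two blocks, so tensorization and Proposition 3 give $\mathcal V(A)\lesssim\mathcal D(X_F)/n$. Deleting one edge of block 1 from a member of $A$ produces, exactly once, every member of $\Omega_F$ with adjacent holes. These form a union of cells of total size $\asymp n|A|$. Hence
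$$n|A|(f_A-g(F))^2\lesssim\mathcal D(X_F)+\mathcal H(\Omega_F),$$
and (a) follows.

For (b), we attach to each step a bijection $M\mapsto M'$, given by the move in which $z$ takes $y$. It maps a union of cells $A\subset\Omega_F$ onto a union of cells $A'\subset\Omega_{F'}$.

- For a slide, $A$ is the set where $z$ is a hole, and $A'$ is the set where $z'$ is a hole.
- For an addition, let $z$ be the endpoint in block 1 if $q(F)=0$, and the endpoint in block 2 otherwise. Then $A$ is the set where $z$ is a hole and $y$ is not. The set $A'$ consists of the states with a hole adjacent to $y$. That hole lies in the block of $y$.

In both cases $|A|\asymp W(F)/n$, and
$$\tfrac13|A|(g(F)-g(F'))^2\le\sum_A(\hat f-g(F))^2+\sum_{M\in A}(f(M)-f(M'))^2+\sum_{A'}(\hat f-g(F'))^2.$$
A directed move belongs to at most one step. So a state lies in $O(n)$ of the sets $A,A'$. Summing gives $\mathcal D^*\lesssim\mathcal D(X)+n\sum_F\mathcal H(\Omega_F)$, and (4.4) finishes the proof. □

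**D. *Canonical paths.*** The next lemma shows that alternating paths of cross edges have bounded mean length. This is why no length factor is lost below.

**LEMMA 8.** *Let $F$ be a cross matching that misses the vertex $z$. Let $\ell(J)$ be the number of edges of $J$ on the path of $F\oplus J$ starting at $z$. For $|q|\le1$,*
$$\sum_{J\in\mathcal F_q}W(J)\,\ell(J)\lesssim Z_q.$$

PROOF. The path lies in the graph $H^\sigma$ containing $z$. Let $J$ have $k$ edges in $H^\sigma$ and $k'$ in $H^{-\sigma}$. For each $1\le j\le\ell(J)-5$, cut the path by deleting its $j$th edge from $J$. Then restore the charge at random, as follows.

*Case 1: $k'\ge k/3$.* Delete a uniform edge of $J\cap H^{-\sigma}$.

*Case 2: $k'<k/3$.* Since $k\ge6$, we have $\sigma s=k-k'-\sigma q\ge k/2$. By (iv), at least $kn/10-2kn/50\ge kn/20$ edges of $H^\sigma$ avoid all vertices of the original $J$. Add a uniform one.

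The result $J^*$ lies in $\mathcal F_q$. Given $J^*$ and the case, $k$ and $k'$ are known. One endpoint of the cut edge is the far end of the path from $z$ in $F\oplus J^*$. The other is matched by $F$ to a vertex of $J^*\cap H^\sigma$. So there are at most $2k$ possibilities for the cut edge, and it determines $j$.

In Case 1 there are at most $n^2$ possibilities for the other deleted edge, and $W(J)\asymp W(J^*)/n^2$. The total weight sent to $J^*$ is therefore $\lesssim(k/k')W(J^*)$. In Case 2 there are at most $k$ possibilities for the added edge, and $W(J)\asymp W(J^*)$. The total weight is $\lesssim(k/n)W(J^*)$. Hence $\sum W(J)(\ell(J)-5)^+\lesssim Z_q$. □

**PROPOSITION 4.** *Summing over cross matchings of charge $0$ with $|I|+|J|\le2\varepsilon n$,*
$$\sum_{I,J}W(I)W(J)(g(I)-g(J))^2\lesssim N\mathcal D^*.\tag{4.5}$$

PROOF. *Reduction to single flips.* The graph $I\oplus J$ has the same number $p$ of raising and lowering components. Pair them by a uniform random bijection. A *unit* is one of these pairs or a neutral component.

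Condition on the multiset $I+J$ and on the pairing. The possible $(I,J)$ then form a cube, whose coordinates flip the $b\le2\varepsilon n$ units. The conditional law is $\nu\propto W(I)W(J)$. It is invariant under the antipodal map, which exchanges $I$ and $J$.

By (4.2), the mixed second differences of $\log\nu$ are at most $2C_0/n$ in absolute value. Flipping one coordinate therefore changes the conditional probability of another by at most $C_0/(2n)$. These influences sum to at most $1/2$. So, under the optimal one-step coupling, the Gibbs sampler contracts mean Hamming distance by the factor $1-1/(2b)$. A contraction factor bounds all nontrivial eigenvalues [Levin and Peres (2017), Theorem 13.1]. Thus
$$\mathbf E_\nu(g(I)-g(J))^2\le4\operatorname{Var}_\nu g(I)\le2\sum_{\text{units }\omega}\mathbf E_\nu(g(I)-g(I\oplus\omega))^2.$$

Flip each paired unit in two stages, the raising component first. A given raising component and a given lowering component are paired with probability $1/p$. A given flip, at either stage, has $p$ possible partners, so these factors cancel. Reverse a flip when necessary, so that it does not enlarge $I$. By (4.1), the left side of (4.5) is at most a constant times
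$$\sum_{I,J,\gamma}W(I)W(J)(g(I)-g(I\oplus\gamma))^2.\tag{4.6}$$
Here $|I|+|J|\le2\varepsilon n$, $q(J)=-q(I)$, and $\gamma$ is a component of $I\oplus J$ of one of three types:

1. $q(I)=0$ and $\gamma$ is neutral.
2. $q(I)=0$ and $\gamma$ is a path in $H^-$ with both end edges in $I$.
3. $q(I)=1$ and $\gamma$ is a path in $H^+$ with both end edges in $I$.

*The paths.* Write $\gamma=z_0z_1z_2\cdots$ with $z_0z_1\in I$. In type 3, orient it so that $z_1$ is a row. Delete $z_0z_1$, let $z_1$ take $z_2$, let $z_3$ take $z_4$, and so on. In type 1, finish by adding the last edge.

Each change is a step or a reversed addition. Indeed, in types 1 and 2 with $\gamma\subset H^\sigma$, the intermediate charge is $-\sigma$, and both sides of $H^\sigma$ are hole parts. In type 3 the intermediate charge is 0 and $z_1,z_3,\ldots\in U_1$.

By Cauchy–Schwarz, it suffices to show for each step $(F,F')$ that
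$$\sum W(I)W(J)\,|\gamma|\lesssim N\,W(F)/n,\tag{4.7}$$
where the sum is over the triples of (4.6) whose path uses that step. For such a triple $|F|=|I|-1$, and (4.1) gives $W(I)\asymp W(F)/n$.

*The encoding.* Put $J'=I+J-(F\cup F')$, as a multiset. Unless the step is a slide on a cycle, $J'$ is a matching with the same size and charge as $J$. Then $J'\in\mathcal F_0\cup\mathcal F_{-1}$ and $W(J)\asymp W(J')$.

For a slide on a cycle, $z_0$ is covered twice, and we also remove $z_0z_1$ from $J'$. Then $J'\in\mathcal F_1\cup\mathcal F_{-1}$ and $W(J)\asymp W(J')/n$. The removed edge can be recovered, because it joins the ends of the path of $(F\cup F')\oplus J'$ containing $F\oplus F'$.

In either case the step and $J'$ determine $I+J$ and $\gamma$. They also determine $I$ off $\gamma$, where it agrees with $F$. So in each case at most two triples share an encoding.

Remove from $\gamma$ the edges of $F\oplus F'$ and, for a slide on a cycle, the edge $z_0z_1$. What remains consists of at most two path components of $(F\cap F')\oplus J'$. Each starts at one of the at most three vertices of $F\oplus F'$, and $F\cap F'$ misses these vertices. By Lemma 8, the left side of (4.7) is at most a constant times
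$$\frac{W(F)}n\left(Z_0+Z_{-1}+\frac{Z_1+Z_{-1}}n\right).$$
Now (4.3) gives (4.7). □

**E. *Proof of Proposition 2.*** Bounded values of $n$ are covered by irreducibility, and the robust case of Lemma 6 by Proposition 3. So suppose that $G$ has two blocks as above.

Let $L$ be the set of perfect matchings with more than $\varepsilon n$ cross edges. Each has at least $\varepsilon n/3$ edges in each of $H^\pm$. For edges $u_1v_2\in H^+$ and $u_2v_1\in H^-$ of the matching, consider the following switch: delete $u_1v_2$, let $u_1$ take $v_1$, and add $u_2v_2$.

Each missing block edge obstructs at most one switch. So each member of $L$ allows at least $(\varepsilon^2/9-\delta)n^2\ge\varepsilon^2n^2/10$ switches. A switch is determined by its result together with either of the removed edges. By (ii), a perfect matching is thus the result of at most $\delta n^2$ switches. A move is used by $O(n)$ switches. Averaging over switches gives, for every $f$ and every real $\mu$,
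$$\sum_L(f-\mu)^2\le\frac15\sum_{M_n}(f-\mu)^2+O(\mathcal D(X)/n).\tag{4.8}$$

Taking $f\equiv1$ and $\mu=0$ shows that $|L|\le|M_n|/5$. So the cross matchings of charge 0 with at most $\varepsilon n$ edges have total weight at least $4N/5$. Let $\mu$ be the $W$-weighted mean of $g$ over them. Proposition 4 and Lemma 7(b) give
$$\sum_{q(F)=0,\ |F|\le\varepsilon n}\frac{W(F)}n\,(g(F)-\mu)^2\lesssim\mathcal D(X)/n.$$
Here $W(F)/n=|M_n\cap X_F|$. By Lemma 7(a), it follows that $\sum_{M_n\setminus L}(f-\mu)^2\lesssim\mathcal D(X)/n$. Adding (4.8) gives $\mathcal V(M_n)\lesssim\mathcal D(X)/n$. □

HISTORICAL REMARK. The unwinding of a component and the complementary encoding are due to Jerrum and Sinclair (1989). Pairing odd paths is familiar from work on matchings of fixed size; see Jain and Mizgerd (2024). Bounding the diagonals of a cube by its edges goes back to Enflo (1969), and the condition on influences is Dobrushin's. Here these devices are applied only to the cross edges, after the blocks have been averaged out. This avoids the obstruction noted in Section 2.

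## REFERENCES

BRODER, A. Z. (1986). How hard is it to marry at random? (On the approximation of the permanent). *Proc. 18th ACM Symp. Theory of Computing* 50–58.

CHEN, X., FENG, W., JU, Z., MIAO, T., YIN, Y. and ZHANG, X. (2025). Faster mixing of the Jerrum–Sinclair chain. Preprint.

CHEN, X., GUO, H., VIGODA, E. and YANG, X. (2026). An $\widetilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717.

CUCKLER, B. and KAHN, J. (2009). Hamiltonian cycles in Dirac graphs. *Combinatorica* **29** 299–326.

DIACONIS, P. and STROOCK, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* **1** 36–61.

ENFLO, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* **8** 103–105.

FLATTO, L., ODLYZKO, A. M. and WALES, D. B. (1985). Random shuffles and group representations. *Ann. Probab.* **13** 154–178.

JAIN, V. and MIZGERD, C. (2024). Rapid mixing of the down-up walk on matchings of a fixed size. arXiv:2408.03466.

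JERRUM, M. and SINCLAIR, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18** 1149–1178.

JERRUM, M., SINCLAIR, A. and VIGODA, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* **51** 671–697.

KANG, R. J. and LEGRAND-DUCHESNE, C. (2026). Dirac's theorem and the switch geometry of perfect matchings. arXiv:2604.17911.

KÜHN, D., OSTHUS, D. and TREGLOWN, A. (2010). Hamiltonian degree sequences in digraphs. *J. Combin. Theory Ser. B* **100** 367–380.

LEVIN, D. A. and PERES, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence, R.I.

LU, S. L. and YAU, H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* **156** 399–433.

MCCULLAGH, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* **84** 404–414.

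SINCLAIR, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* **1** 351–370.

SINKHORN, R. and KNOPP, P. (1967). Concerning nonnegative matrices and doubly stochastic matrices. *Pacific J. Math.* **21** 343–348.
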